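# Universal belief revision from a weighted count of worlds

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An agent who learns by revising her beliefs ranks the possible worlds before she has seen any evidence, and from then on follows a fixed rule. An unrestricted learner may react to each sequence of observations as she pleases. Does the first agent lose any learning power? If she need not, which ranking should she start from?

Baltag, Gierasimczuk and Smets answered the first question in [2, Theorem 1] (see also the journal version [4]). Their theorem says that conditioning and lexicographic revision are *universal*: from a suitable prior, each identifies in the limit every epistemic state that any method can identify. Earlier work on the learning power of belief revision includes that of Martin and Osherson [12] in a first-order setting, and that of Kelly [8] on the prediction of data streams.

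The difficulty lies in finding the prior. The proof in [2] starts from Angluin's finite tell-tale sets [1] and enlarges them, along an enumeration of the worlds, to "ordering tell-tales". These define a relation between worlds. An induction with several cases shows that the relation has no proper cycles, and the Order Extension Principle is then applied to its transitive closure. The same authors later gave a topological proof of a more general theorem, about solving arbitrary inductive problems [3]. It refines a partition to a "pseudo-stratification", chooses a neighbourhood for each cell, and again rules out cycles in the resulting relation.

In this paper we prove the theorem of [2] by writing the prior down. Give the worlds any positive weights $\mu$ with finite sum. For a set $X$ of data, let $w(X)$ be the total weight of the worlds in which all of $X$ is true. A world $t$ is itself a set of data, and we make it *more plausible the larger $w(t)$ is*. If $s$ is the real world and the observed data $F$ are rich enough, then every other world $t$ that fits $F$ satisfies
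$$w(t)\;\le\; w(F)-\mu(s)\;<\;w(s).$$
This estimate replaces the ordering tell-tales, the analysis of cycles and the extension of a partial order. We retain two ingredients of the earlier proof: the classical fact that tell-tales exist, and the agreement of the two revision methods on true data. Both are proved below, so the argument depends on no cited result. The proof in [2] works with countably many observable properties. A separate short reduction, not needed in that case, shows that the theorem holds without this assumption.

Several of the ideas have precedents. Representing an order by summing weights over a countable family is a standard device of utility theory [13, 14]. Our convergence step is a weighted form of the familiar observation that any finitely many hypotheses not containing the target are eventually all refuted, which is used for instance by Kleinberg and Mullainathan [9]. Kleinberg and Wei [10] prove Angluin's characterization with a learner that, like ours, need not be told the tell-tales. Universality asks in addition that the conjectures be read off one order on worlds, fixed in advance. Fixed orders also appear in preference-based teaching [6], and in Lu's characterization of finite-mistake prediction [11], where finite samples are ordered instead of worlds. What we contribute is the use of $w$ as the prior, the estimate above, and the reduction for uncountably many data.

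## 2 Notation and Basic Definitions

The framework is that of [2]. Throughout, "countable" includes finite.

**Definition 1.** Fix a set $\Phi$ of *data*. A *world* is a subset of $\Phi$, thought of as the data true in it, and an *epistemic state* is a set $S$ of worlds. For $X\subseteq\Phi$, the worlds that fit $X$ form the set
$$S[X]:=\{u\in S: X\subseteq u\}.$$

**Definition 2.** A *plausibility state* $(S,\preceq)$ consists of an epistemic state and a total preorder on it, with lower worlds counted as more plausible. We write $\prec$ for the strict part. For $P\subseteq S$ we put
$$\min\nolimits_\preceq P:=\{s\in P: s\preceq t\text{ for all }t\in P\}.$$

The preorder need not be well-founded. By [2, Proposition 13], the theorem would be false if well-foundedness were required.

**Definition 3.** A *data set* is a finite, possibly empty, subset of $\Phi$. Finite sequences of data sets are called *data sequences*, and infinite ones $\varepsilon=(\varepsilon_1,\varepsilon_2,\dots)$ are called *data streams*. For either kind, $\mathrm{set}(\cdot)$ denotes the union of the entries. A *stream for $s$* is a data stream that is sound and complete for $s$, that is, one with $\mathrm{set}(\varepsilon)=s$.

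**Notation** We write $\varepsilon[n]$ for $(\varepsilon_1,\dots,\varepsilon_n)$ and $*$ for concatenation.

If $s$ is countable, any data sequence $\sigma$ with $\mathrm{set}(\sigma)\subseteq s$ extends to a stream for $s$: continue by listing the elements of $s$, padding with empty data sets if necessary.

## 3 Learning by Belief Revision Methods

**Learning Methods** We place no computability restriction on learners.

**Definition 4.** A *learning method* $L$ returns a *conjecture* $L(S,\sigma)\subseteq S$ for each epistemic state $S$ and data sequence $\sigma$.

**Belief Revision Methods** The two methods of interest differ in how they treat refuted worlds.

**Definition 5.** Let $(S,\preceq)$ be a plausibility state and $\rho$ a data set.

- *Conditioning* (Cond) on $\rho$ restricts both $S$ and $\preceq$ to $S[\rho]$.
- *Lexicographic revision* (Lex) by $\rho$ keeps $S$ and puts each world of $S[\rho]$ strictly below each world of $S\setminus S[\rho]$. Comparisons within either set are unchanged.

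To revise by a data sequence is to revise by its entries in turn.

**Definition 6.** A *prior plausibility assignment* equips each epistemic state with a total preorder, its *prior*. Together with $R\in\{\mathrm{Cond},\mathrm{Lex}\}$ it determines a learning method $L_R$. To obtain $L_R(S,\sigma)$, start from $S$ with its prior, revise by $\sigma$ using $R$, and take the set of least worlds of the result.

On true data the two methods make the same conjectures, as noted in [2].

**Lemma 1.** Let $\preceq$ be the prior on $S$. If $S[\mathrm{set}(\sigma)]\neq\emptyset$, then
$$L_{\mathrm{Cond}}(S,\sigma)=L_{\mathrm{Lex}}(S,\sigma)=\min\nolimits_\preceq S[\mathrm{set}(\sigma)].$$

## 4 Convergence to Truth

**Definition 7.** A learning method $L$ *identifies $S$ in the limit* if, for every $s\in S$ and every stream $\varepsilon$ for $s$, we have $L(S,\varepsilon[n])=\{s\}$ for all large $n$. The state $S$ is *identifiable* if some learning method does this. A revision method $R$ is *universal* if, for some prior plausibility assignment, $L_R$ identifies every identifiable state in the limit.

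**Theorem 1** (Baltag, Gierasimczuk and Smets [2]). Cond and Lex are universal.

**Universality over Countable Data** Suppose that $\Phi$ is countable, as in [2, Lemma 2] and in [3]. Identifiability enters the proof only through the following classical fact. A *tell-tale* for $s\in S$ is a finite set $D\subseteq s$ such that no $t\in S$ satisfies $D\subseteq t\subsetneq s$.

**Lemma 2** (Angluin [1]). If $\Phi$ is countable and $S$ is identifiable, then $S$ is countable and each of its worlds has a tell-tale.

**Definition 8.** Let $S$ be countable, and let $\mu:S\to(0,\infty)$ have finite sum. For $X\subseteq\Phi$ put
$$w(X):=\sum_{u\in S[X]}\mu(u).$$
The *weight prior* given by $\mu$ is
$$s\preceq t\iff w(s)\ge w(t).$$

This is a total preorder because it compares real numbers. Every countable state has a weight prior: list its worlds without repetition as $s_1,s_2,\dots$ and take $\mu(s_i)=3^{-i}$.

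**Proposition 1.** Let $\Phi$ be countable, let $S$ be identifiable, and let $\preceq$ be any weight prior on $S$. If $\varepsilon$ is a stream for $s\in S$, then $\min_\preceq S[\mathrm{set}(\varepsilon[n])]=\{s\}$ for all large $n$.

With Lemma 1, this gives Theorem 1 for countable $\Phi$. The proofs are in Appendices A and B.

**Examples** If no world of $S$ is contained in another, then $w(s)=\mu(s)$, and the prior ranks the worlds by their own weights. In general one cannot rank by $\mu$ alone. For instance, if $S=\{\{p\},\{p,q\}\}$ and the larger world is heavier, that world would never be given up on a stream for $\{p\}$.

Next take the worlds $s_n=\{p_k:k\ge n\}$, $n\ge1$, used in [2] to show that well-founded priors do not suffice. Here $w(s_n)=\mu(s_1)+\dots+\mu(s_n)$. Every choice of weights therefore produces the infinite descending chain $s_1\succ s_2\succ\cdots$ that this state requires.

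**Universality over Arbitrary Data** When $\Phi$ is uncountable, an identifiable state can be uncountable too, as $\{\{p\}:p\in\Phi\}$ shows. Appendix C covers this case by sorting the countable worlds into countable blocks and using a weight prior on each block.

# APPENDIX

## A Proofs from Section 3

**Lemma 1** If $S[\mathrm{set}(\sigma)]\ne\emptyset$, both methods conjecture $\min_\preceq S[\mathrm{set}(\sigma)]$ after $\sigma$.

*Proof.* Put $E=S[\mathrm{set}(\sigma)]$. Conditioning leaves exactly $E$, ordered by the prior. Since $E\neq\emptyset$, it suffices to show that Lex keeps the prior on $E$ and puts $E$ strictly below $S\setminus E$.

This is trivial for the empty sequence. Suppose it holds for $\sigma$, and revise by a further data set $\rho$. The worlds of $E\cap S[\rho]$ keep their order, stay strictly below those of $S[\rho]\setminus E$, and are put strictly below those outside $S[\rho]$. So it holds for $\sigma*\rho$. ∎

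## B Universality over Countable Data: Proofs

The first proof is the classical diagonal argument, which goes back to Gold [7] and to Blum and Blum [5].

**Lemma 2** If $\Phi$ is countable and $S$ is identifiable, then $S$ is countable and each of its worlds has a tell-tale.

*Proof.* Let $L$ identify $S$. For each $s\in S$ there is a data sequence $\sigma$ with $L(S,\sigma)=\{s\}$. There are countably many data sequences, so $S$ is countable.

Suppose $s\in S$ has no tell-tale, and fix a stream $\varepsilon$ for $s$. Starting from the empty sequence $\sigma^0$, we build data sequences $\sigma^k$ with $\mathrm{set}(\sigma^k)\subseteq s$. Given $\sigma^{k-1}$, put $\tau=\sigma^{k-1}*\varepsilon_k$. Since $\mathrm{set}(\tau)$ is not a tell-tale, some $t\in S$ satisfies $\mathrm{set}(\tau)\subseteq t\subsetneq s$. Extend $\tau$ to a stream for $t$. As $L$ identifies $S$, this stream has an initial segment $\sigma^k$ extending $\tau$ with $L(S,\sigma^k)=\{t\}\ne\{s\}$.

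The $\sigma^k$ are longer and longer initial segments of one stream. It contains only data from $s$ and includes every $\varepsilon_k$, so it is a stream for $s$. But $L$ errs on it infinitely often, a contradiction. ∎

**Proposition 1** If $\Phi$ is countable, $S$ is identifiable, $\preceq$ is a weight prior and $\varepsilon$ is a stream for $s\in S$, then $\min_\preceq S[\mathrm{set}(\varepsilon[n])]=\{s\}$ for all large $n$.

*Proof.* Put $F_n=\mathrm{set}(\varepsilon[n])$. The sets $F_n$ increase with union $s$, so the sets $S[F_n]$ decrease with intersection $S[s]$. Since $\mu$ has finite sum, $w(F_n)\to w(s)$. Hence, for all large $n$,
$$w(F_n)<w(s)+\mu(s),$$
and by Lemma 2, $F_n$ also contains a tell-tale for $s$.

Fix such an $n$, and let $t\in S[F_n]$ with $t\neq s$. The world $t$ contains the tell-tale, so $t\not\subseteq s$. Thus $S[t]\subseteq S[F_n]\setminus\{s\}$. As $s\in S[F_n]$, we get
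$$w(t)\le w(F_n)-\mu(s)<w(s),$$
that is, $s\prec t$. ∎

**Theorem 1 (countable $\Phi$)** Cond and Lex are universal.

*Proof.* Assign a weight prior to each countable state, and any total preorder to each other state. An identifiable state is countable by Lemma 2. By Proposition 1 and Lemma 1, both methods identify it in the limit. ∎

**Remark** The prior built in [2] has no ties. The theorem does not require this, but the weights $\mu(s_i)=3^{-i}$ give it too. If $s\neq t$, then $S[s]\ne S[t]$, since equality would give $s\subseteq t\subseteq s$. The first $s_i$ lying in just one of these two sets outweighs all later worlds together, so $w(s)\ne w(t)$.

## C Universality over Arbitrary Data: Proofs

This appendix is needed only when $\Phi$ is uncountable. It uses the Axiom of Choice.

**Theorem 1 (arbitrary $\Phi$)** Cond and Lex are universal.

*Proof.* States that are not identifiable may receive any prior, so let $L$ identify $S$. An uncountable world has no stream, and so Definition 7 requires convergence only at countable worlds.

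*The blocks.* For each countable $s\in S$, choose a data sequence $\sigma_s$ with $L(S,\sigma_s)=\{s\}$ and $C_s:=\mathrm{set}(\sigma_s)\subseteq s$. Different worlds receive different sequences, so a countable set of data contains $C_s$ for only countably many $s$. For $X\subseteq\Phi$ define
$$h(X):=X\cup\bigcup\{s\in S: s\text{ is countable and }C_s\subseteq X\},\qquad \mathrm{cl}(X):=\bigcup_{k\ge0}h^k(X).$$
Both maps preserve inclusion and send countable sets to countable sets. Each $C_s$ is finite, so $h(\mathrm{cl}(X))=\mathrm{cl}(X)$, and hence $\mathrm{cl}(\mathrm{cl}(X))=\mathrm{cl}(X)$. Therefore, for countable $s\in S$ and any $t\in S$,
$$C_s\subseteq t\ \Longrightarrow\ s\subseteq\mathrm{cl}(t)\ \Longrightarrow\ \mathrm{cl}(s)\subseteq\mathrm{cl}(t).\tag{1}$$
Partition $S$ into the blocks $S_A:=\{t\in S:\mathrm{cl}(t)=A\}$.

*The prior.* If $A$ is countable, then $S_A$ is an epistemic state over the countable set of data $A$, and the method $\sigma\mapsto L(S,\sigma)\cap S_A$ identifies it. So $S_A$ is countable by Lemma 2, and we give it a weight prior. Give every other block an arbitrary total order.

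To compare different blocks, well-order $\Phi$, and put all of $S_A$ strictly below all of $S_B$ when the first element of the symmetric difference of $A$ and $B$ lies in $B$. This is the lexicographic order on characteristic functions, so it orders the blocks totally. It puts $S_A$ below $S_B$ whenever $A\subsetneq B$. Together with the orders inside the blocks, it defines a total preorder $\preceq$ on $S$.

*Convergence.* Let $\varepsilon$ be a stream for $s\in S$, and put $F_n=\mathrm{set}(\varepsilon[n])$. Then $s$ and $A=\mathrm{cl}(s)$ are countable. For all large $n$ we have $C_s\subseteq F_n$ and, by Proposition 1, $s$ is strictly below every other world of $S_A[F_n]$. By (1), each world of $S[F_n]$ outside $S_A$ lies in a block $S_B$ with $A\subsetneq B$, so it too is strictly above $s$. Hence $\min_\preceq S[F_n]=\{s\}$, and Lemma 1 completes the proof. ∎
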